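# Augmented Lagrangian steps with unknown blockwise penalties, and the number of toll experiments needed for heterogeneous users

Claude

*Autonomous unpublished manuscript*

**Abstract** In a toll experiment, prices are posted on $m$ links and the resulting equilibrium flows and travel times are observed. For affine symmetric travel times and a common value of time, this is an augmented Lagrangian step for a separable variational inequality. When users value time differently, each block has its own unknown penalty parameter, and the response to tolls need not be monotone. We show that an inducible target flow can still be reached to accuracy $\varepsilon$ with $O(\Gamma^2m^3L^2)$ experiments. Here $\Gamma$ bounds the ratio of the values of time, and $L$ is logarithmic in $m$, $\Gamma$, $1/\varepsilon$ and the size of the data. We assume convex private costs, bounded flows and tolls of either sign. We also assume that the travel times and their positive definite Jacobian are known at the target. For nonlinear travel times, the bound gains a factor polynomial in $m$, $L$ and a curvature parameter. In contrast, suppose the target is replaced by capacity bounds, with no toll on unsaturated links. Then $2^{\Omega(m)}$ experiments are necessary at inverse polynomial accuracy, already for two classes of users with cross-elastic demands.

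**Keywords** Variational inequalities · Augmented Lagrangian method · Prediction-correction method · Traffic equilibrium · Heterogeneous users · Oracle complexity

## 1 Introduction

Let $\mathcal X_i\subset\mathcal R^{n_i}$ be convex sets, $f_i$ monotone mappings and $A_i\in\mathcal R^{m\times n_i}$, for $i=1,\dots,p$. The separable variational inequality (VI) asks for $x\in\Omega$ such that

$$\sum_{i=1}^p(x_i'-x_i)^Tf_i(x_i)\ge0\quad\forall\,x'\in\Omega,\qquad \Omega:=\Big\{x\ \Big|\ \sum_{i=1}^pA_ix_i=b,\ x_i\in\mathcal X_i\Big\}.\tag{1.1}$$

He [9] proposed a parallel splitting augmented Lagrangian method for such problems. Tao and Yuan [16] gave an inexact version for black-box mappings, whose values come from observing a system in equilibrium. They applied it to traffic networks, where the Lagrange multiplier is a vector of tolls. Their method chooses the flows at which the mappings are evaluated. A road authority can choose only the tolls, and must then wait for the users to settle. We ask how many such experiments it needs.

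We use the standard model with several classes of users. Class $i$ has a convex private cost $\theta_i$ with domain $\mathcal X_i$, and a value of time $\alpha_i$. The link flow is $v=\sum_iA_ix_i$, and $t(v)\in\mathcal R^m$ is the vector of travel times. An *equilibrium* at the toll $\lambda\in\mathcal R^m$ is a point $x$ with

$$x_i\in\arg\min_{x_i'}\big\{\theta_i(x_i')+[\lambda+\alpha_it(v)]^TA_ix_i'\big\},\qquad i=1,\dots,p.\tag{1.2}$$

This covers arbitrary route sets with fixed demands or symmetric elastic demands. An *experiment* posts $\lambda$ and returns $v$ and $t(v)$ for some equilibrium. The number $p$ and the data $\theta_i$, $A_i$, $\alpha_i$ are unknown. The *target problem* is to find a toll for which $v$ is close to $b$.

Suppose that $t(v)=t(b)+H(v-b)$ and that $\theta_i$ is differentiable on $\mathcal X_i$. With $f_i:=\nabla\theta_i+\alpha_iA_i^Tt(b)$, condition (1.2) becomes

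$$(x_i'-x_i)^T\Big\{f_i(x_i)+A_i^T\Big[\lambda+\alpha_iH\Big(\sum_jA_jx_j-b\Big)\Big]\Big\}\ge0\qquad\forall\,x_i'\in\mathcal X_i.\tag{1.3}$$

For equal $\alpha_i$, this is the augmented Lagrangian subproblem of (1.1), with the sign of the multiplier opposite to that in [16]. In general, each block has its own unknown penalty matrix $\alpha_iH$.

Trial-and-error tolling has been studied in transportation science, see e.g. [18, 19]. Bhaskar, Ligett, Schulman and Swamy [3] used the ellipsoid method to induce a target flow with polynomially many experiments. Related results appear in [2, 15]. In these models all users trade time against money at the same rate. Jalota et al. [11] allow unknown values of time, with travel times that do not depend on the flow. For heterogeneous users with *known* data, the existence and computation of tolls are treated in [5, 7, 12, 17]. We know of no earlier bound polynomial in $m$ and $\log(1/\varepsilon)$ when there is congestion and the heterogeneous population is unknown. Example 3.1 shows that the usual cutting-plane argument fails there.

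We prove the following under the assumptions listed below.

- The target problem can be solved with $O(\Gamma^2m^3L^2)$ experiments when $t$ is affine, where $L$ is a logarithmic factor. For nonlinear $t$, the bound stays polynomial in $m$, $\Gamma$, $L$ and a curvature parameter (Theorem 4.1). It does not depend on the numbers of classes, routes or origin-destination pairs.
- If $t$ is an unknown strongly monotone Lipschitz mapping with known constants, then $O(\varepsilon^{-2}\log(1/\varepsilon))$ experiments suffice (Theorem 5.1).
- With capacity bounds of the kind considered in [16], exponentially many experiments are necessary for two classes with cross-elastic demands. This holds for every fixed ratio $\alpha_2/\alpha_1>1$ (Theorem 5.2).

Section 2 contains preliminaries. Section 3 presents the method, and Sect. 4 analyzes it. Section 5 treats unknown travel times and capacity bounds. Section 6 concludes.

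We write $r:=v-b$, $e:=t(v)-t(b)$ and $\|z\|_G:=\sqrt{z^TGz}$. Tolls of either sign may be posted on every link. Our assumptions are as follows.

**A.1** Each $\theta_i$ is closed, proper and convex, with bounded domain $\mathcal X_i$. The mapping $t$ is continuous. The units are such that $1\le\alpha_i\le\Gamma$.

**A.2** There is a toll $\lambda^*$ at which some equilibrium has $v=b$.

**A.3** The vector $t(b)$, a symmetric positive definite matrix $H$, the bound $\Gamma$, and constants $M\ge0$ and $V,R>0$ are known. They satisfy $\|\lambda^*\|_{H^{-1}}\le R$ and, for all $v\in\sum_iA_i\mathcal X_i$,

$$\|r\|_H\le V,\qquad\|e\|_{H^{-1}}\le V,\qquad\|e-Hr\|_{H^{-1}}\le M\,r^Te.$$

Under A.1, equilibria exist by Kakutani's theorem. In the case (1.3) we have $M=0$. A finite $M$ also exists, with $H=\nabla t(b)$, if each $t_j$ is a nondecreasing $C^2$ function of $v_j$ with $t_j'(b_j)>0$. Indeed, on bounded sets $\|e-Hr\|=O(\|r\|^2)$, while $r^Te$ is at least a positive multiple of $\|r\|^2$.

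## 2 Preliminaries

Replace flows $v$ by $H^{1/2}v$, and tolls and times by $H^{-1/2}\lambda$ and $H^{-1/2}t$. This preserves (1.2), so in Sects. 2–4 we take $H=I$. Since $\|e\|^2=r^Te+e^T(e-r)$, and similarly for $r$, assumption A.3 gives

$$\|e-r\|\le M\,r^Te,\qquad\max\{\|e\|^2,\|r\|^2\}\le(1+MV)\,r^Te.\tag{2.1}$$

As in [7, 12, 17], we freeze the travel times at the target and pass to the dual. Define

$$\phi_i(y):=\frac{b^Ty}{p}+\max_{x_i}\big\{-\theta_i(x_i)-[\alpha_it(b)+y]^TA_ix_i\big\},\qquad D(y):=\sum_{i=1}^p[\phi_i(y)-\phi_i(\lambda^*)].\tag{2.2}$$

**Lemma 2.1** *For every equilibrium at $\lambda$, there are vectors*

$$g_i\in\partial\phi_i(\lambda+\alpha_ie)\quad\text{with}\quad\sum_ig_i=-r.\tag{2.3}$$

*The function $D$ is convex, nonnegative and $V$-Lipschitz, with $D(\lambda^*)=0$ and $D(0)\le VR$.*

*Proof* By (1.2), $x_i$ attains the maximum in (2.2) at $y=\lambda+\alpha_ie$. Thus $g_i=b/p-A_ix_i$ satisfies (2.3). At the equilibrium in A.2 we have $e=r=0$, so $\lambda^*$ minimizes $D$. Finally, $D$ is a maximum of affine functions with slopes $b-v$, which have norm at most $V$. □

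We shall also use two known results.

**Lemma 2.2** (Grünbaum [8]) *A closed halfspace that does not contain the center of gravity of a convex body contains at most the fraction $1-\exp(-1)$ of its volume.*

**Lemma 2.3** (Babichenko [1], extending [10]) *There are absolute constants $L_0,\varepsilon_0,c_0>0$ with the following property for all large $n$. Consider a randomized method that accesses $F:[0,1]^n\to[0,1]^n$ through its values. Suppose that, for every $F$ that is $L_0$-Lipschitz in the maximum norm, it finds $z$ with $\|z-F(z)\|_\infty\le\varepsilon_0$ with probability at least $1/2$. Then it uses at least $2^{c_0n}$ values in the worst case.*

## 3 A prediction-correction method for the target problem

### 3.1 Motivation

If $t$ is affine and all $\alpha_i$ are equal, (2.3) says that an experiment is a proximal step on $D$; see [14]. In particular $r^T(\lambda^*-\lambda)\ge0$, so each experiment yields a cutting plane. For unequal $\alpha_i$, the subgradients in (2.3) are taken at different points, and this inequality can fail.

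**Example 3.1** Let $m=p=2$, $\alpha_1=1$, $\alpha_2=2$, $A_i=I$ and $t(v)=v$. Put $a_1=(-8,15)^T$ and $a_2=(9,-14)^T$. Let $\mathcal X_i=\{b/2+sa_i\mid|s|\le2\}$, with $\theta_i(x_i)=s^2/2-\alpha_ib^Tx_i$. An interior equilibrium satisfies

$$s_i=-a_i^T(\lambda+\alpha_ir),\qquad r=s_1a_1+s_2a_2.$$

The only toll inducing $b$ is $\lambda^*=0$. At $\lambda=(1,0)^T$ we get $s_1=s_2=1$ and $r=(1,1)^T$. Raising the toll on the first link has increased its flow, and $r^T(\lambda^*-\lambda)=-1$.

Our prediction step recovers an approximate proximal step from a sequence of experiments. It starts from two points at which $D$ is small, and extrapolates along the line through them. It can therefore reach proximal centers only within a dilation of a region where $D$ is known to be small.

For this reason we maintain two sets. One is an inner ellipsoid on which $D$ is small. The other is an outer set $\mathcal P$ of candidate solutions. The proximal center is chosen so that every outcome cuts $\mathcal P$, enlarges the ellipsoid, or improves the bound on $D$.

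### 3.2 Algorithm

Let $\varepsilon>0$ and $B:=M(R+V)$. Let $J$ be the least nonnegative integer with

$$(31/32)^JVR\le\varepsilon^2/(2+2B).\tag{3.1}$$

For a sufficiently large absolute constant $C_0\ge1$, set

$$\beta_0:=C_0\Gamma(1+BJm)^2,\qquad\gamma:=\frac1{8\Gamma\beta_0}.\tag{3.2}$$

Let $N_1$ be the least integer for which $K:=(1+\gamma)^{N_1}\ge432m$, so that $K\le864m$. Finally, put

$$N_2:=\lceil768K^2\Gamma\beta_0\rceil,\qquad\beta:=\beta_0+\frac{N_2}2,\qquad\rho:=\frac1{4m},\qquad\mathcal B:=\{z\mid\|z\|\le R\}.\tag{3.3}$$

**Algorithm** A prediction-correction method with unknown blockwise penalties

Start with $\bar y=0$ and $\Delta=VR$. Perform the following phase $J$ times, and then output $\bar y$.

**Step 0.** Set $o=\bar y$, $E=(\Delta/(64V))^2I$ and $\mathcal P=\mathcal B$. Empty the list of stored pairs. The inner ellipsoid is $\mathcal E:=\{y\mid\|y-o\|_{E^{-1}}\le1\}$.

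**Step 1. Prediction step**

*Step 1.1* Let $c$ be the center of gravity of $\mathcal P$, and let $\nu=\beta\Delta/(8K^2)$. Set

$$u=\tau(I+\nu E^{-1})^{-1}(c-o),\tag{3.4}$$

where $\tau$ is the largest number in $(0,1/4]$ for which $\|u\|_{E^{-1}}\le K$.

*Step 1.2* Set $y^0=o+u/K$. Let $\gamma_k=\gamma$ for $k<N_1$, and $\gamma_k=0$ otherwise. For $k=0,\dots,N_1+N_2-1$, post the toll $\lambda^k$, observe $e^k$ and update, where

$$\lambda^k=y^k+2\Gamma\gamma_k(y^k-o),\qquad y^{k+1}=y^k+\gamma_k(y^k-o)+\tfrac12e^k.\tag{3.5}$$

*Step 1.3* Set $d=y^{N_1+N_2}-o$, and define the affine function

$$\ell(z):=\frac{\|u\|^2-\|d\|^2+(d-u)^T(z-o)}{2\beta}.\tag{3.6}$$

**Step 2. Correction step**

*Case I:* $\ell(c)<\Delta/4$. Store the pair $(\ell,o+d)$, and replace $\mathcal P$ by $\mathcal P\cap\{\ell\ge\Delta/4\}$. If a convex combination of the stored functions is at most $3\Delta/8$ on $\mathcal B$, end the phase with the same combination of the stored points. Otherwise go to Step 1.

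*Case II:* $\ell(c)\ge\Delta/4$ and $\|d\|_{E^{-1}}\le K/2$. End the phase with $o+d$.

*Case III:* $\ell(c)\ge\Delta/4$ and $\|d\|_{E^{-1}}>K/2$. Put $d'=24m\,d/\|d\|_{E^{-1}}$. Replace $o$ and $E$ by

$$o^+=o+\rho\big(\tfrac12d'+\bar y-o\big),\qquad E^+=(1-2\rho)^2E+\tfrac14\rho^2d'd'^T,\tag{3.7}$$

and go to Step 1.

**Step 3.** Replace $\bar y$ by the point that ended the phase, and $\Delta$ by $31\Delta/32$.

**Remark 3.1** We count only experiments. To avoid computing centers of gravity, one may enclose $\mathcal P$ in an ellipsoid, take its center as $c$ and use central cuts. A center outside $\mathcal B$ is cut off without an experiment. The analysis below then gives one more factor of $m$.

### 3.3 Relationship to some existing methods

For $\gamma_k=0$ and affine $t$, the update (3.5) is a damped multiplier update of the augmented Lagrangian method. The methods in [9, 16] also correct a predictor, but they access each block separately and choose their own penalty matrix. Here the blocks respond jointly, and only their aggregate is seen.

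Combining affine bounds as in Case I follows the accuracy certificates of Nemirovski, Onn and Rothblum [13]. Dong et al. [6] maintain growing inner and shrinking outer approximations, with a separation oracle for each block. No such oracle is available here. The new ingredients are Lemma 4.1, the extrapolation (3.5) and the choice (3.4).

## 4 Convergence

Throughout this section, A.1–A.3 hold. The first lemma turns (2.3) into an inequality for $D$ in which the individual $\alpha_i$ do not appear.

**Lemma 4.1** *Let $y,o,z\in\mathcal R^m$, and let $0\le\Gamma\gamma'\le\omega$, $s\ge0$ and $\omega+s\le1/(2\Gamma)$. Let $r,e$ come from an equilibrium at $\lambda=y+2\Gamma\gamma'(y-o)$. Put*

$$y^+=y+\gamma'(y-o)+\tfrac12e,\qquad\hat y=(1-\omega-s)y+\omega o+sz.$$

*Then*

$$D(y^+)\le(1-\omega-s)D(y)+\omega D(o)+sD(z)+r^T(\hat y-y^+).\tag{4.1}$$

*Proof* Fix $i$, and set

$$\pi=\frac1{2\alpha_i}\in\Big[\frac1{2\Gamma},\frac12\Big],\qquad\omega_i=\Big(\frac\Gamma{\alpha_i}-1\Big)\gamma'\in[0,\omega],\qquad q=\lambda+\alpha_ie.$$

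Define $q'$ by

$$\pi q'=(\pi+\omega_i-\omega-s)y+(\omega-\omega_i)o+sz.$$

The three coefficients are nonnegative and sum to $\pi$. Direct substitution gives

$$y^+=\pi q+(1-\pi-\omega_i)y+\omega_io,\qquad\hat y=\pi q'+(1-\pi-\omega_i)y+\omega_io.$$

Both are convex combinations, and $\pi(q-q')=y^+-\hat y$. By convexity and $g_i\in\partial\phi_i(q)$,

$$\begin{aligned}\phi_i(y^+)&\le\pi\phi_i(q')+\pi g_i^T(q-q')+(1-\pi-\omega_i)\phi_i(y)+\omega_i\phi_i(o)\\&\le(1-\omega-s)\phi_i(y)+\omega\phi_i(o)+s\phi_i(z)+g_i^T(y^+-\hat y).\end{aligned}$$

Summing over $i$ and using (2.3) proves (4.1). □

Taking $\gamma'=\omega=s=0$ gives, for every equilibrium at any toll $\lambda$,

$$D(\lambda+\tfrac12e)\le D(\lambda)-\tfrac12r^Te.\tag{4.2}$$

We next show that Step 1.2 behaves like a proximal step with center $o+u$ and parameter $\beta$. No bound on $D(o+u)$ is required.

**Lemma 4.2** *Suppose that $D(o)\le2\Delta$ and $D(o+u/K)\le2\Delta$. Let $z=o+\eta(\lambda^*-o)$ with $0\le\eta\le1/2$, and assume that*

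$$\beta_0\ge1+M\big(V+\|o+u-z\|+3\sqrt{\beta\Delta}\big).\tag{4.3}$$

*Then*

$$D(o+d)\le D(z)+\frac{\|o+u-z\|^2-\|o+d-z\|^2}{2\beta}+\frac\Delta{64}.\tag{4.4}$$

*In particular, $\|o+d-z\|\le\|o+u-z\|+3\sqrt{\beta\Delta}$.*

*Proof* Put $X=\|o+u-z\|$. By (2.1) and (4.3), every $\xi$ with $\|\xi\|\le X+3\sqrt{\beta\Delta}$ satisfies

$$\tfrac12\|\xi+\tfrac12e\|^2\le\tfrac12\|\xi\|^2+\tfrac12r^T\xi+\tfrac12\beta_0\,r^Te.\tag{4.5}$$

We treat the two parts of Step 1.2 in turn.

(I) For $0\le k\le N_1$, define

$$\eta_k=\frac{\eta(1+\gamma)^k}{K},\qquad\xi^k=y^k-o-\eta_k(\lambda^*-o),\qquad\Phi_k=\beta_0D(y^k)+\tfrac12\|\xi^k\|^2.$$

Then $\|\xi^0\|=X/K$ and $\xi^{k+1}=(1+\gamma)\xi^k+e^k/2$. We claim that

$$\Phi_k+\frac\Delta{2\gamma}\le(1+\gamma)^{2k}\Big(\Phi_0+\frac\Delta{2\gamma}\Big).\tag{4.6}$$

By (3.2) and (3.3),

$$K^2\Big(\Phi_0+\frac\Delta{2\gamma}\Big)\le\frac{X^2}2+6K^2\Gamma\beta_0\Delta\le\frac{X^2}2+\frac{\beta\Delta}{64}.\tag{4.7}$$

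Suppose (4.6) holds for some $k<N_1$. Then (4.7) shows that (4.5) applies to $\xi=(1+\gamma)\xi^k$. Let

$$\sigma=\frac{1+\gamma}{2\beta_0},\qquad s=\sigma\eta_k,\qquad\omega=\sigma-s-\gamma.$$

Since $\eta_k\le1/2$, we have $\omega\ge1/(4\beta_0)-\gamma\ge\Gamma\gamma$. Also $\omega+s\le1/(2\beta_0)\le1/(2\Gamma)$. Thus Lemma 4.1 applies to $y^k,o,\lambda^*$, and it has $\hat y-y^+=-\sigma\xi^k-e^k/2$. Using $D\ge0$ and $\beta_0\omega D(o)\le\Delta$, we obtain

$$\beta_0D(y^{k+1})\le\beta_0D(y^k)+\Delta-\tfrac12(1+\gamma)(r^k)^T\xi^k-\tfrac12\beta_0(r^k)^Te^k.$$

Adding (4.5) gives $\Phi_{k+1}\le(1+\gamma)^2\Phi_k+\Delta$. This proves (4.6) for $k+1$. Hence $\Phi_{N_1}\le X^2/2+\beta\Delta/64$.

(II) For $N_1\le k\le N_1+N_2$, define

$$b_k=\beta_0+\tfrac12(k-N_1),\qquad\xi^k=y^k-z,\qquad\Phi_k=b_kD(y^k)+\tfrac12\|\xi^k\|^2.$$

At $k=N_1$ this agrees with part (I). We claim that

$$\Phi_k\le\frac{X^2}2+\frac{\beta\Delta}{64}+(b_k-\beta_0)D(z).\tag{4.8}$$

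Suppose this holds for some $k<N_1+N_2$. Since $D(z)\le2\Delta$, inequality (4.5) applies to $\xi^k$. Lemma 4.1 with $\gamma'=\omega=0$ and $s=1/(2b_{k+1})$ gives

$$b_{k+1}D(y^{k+1})\le b_kD(y^k)+\tfrac12D(z)-\tfrac12(r^k)^T\xi^k-\tfrac12b_{k+1}(r^k)^Te^k.$$

Adding (4.5) and using $(r^k)^Te^k\ge0$ gives $\Phi_{k+1}\le\Phi_k+D(z)/2$. This proves (4.8).

At the last index $b_k=\beta$, and (4.4) follows. The final assertion follows from (4.4), $D(o+d)\ge0$ and $D(z)\le2\Delta$. □

Assume from now on that $J\ge1$, and put $\delta:=R+3\sqrt{\beta VR}$. Since $\beta=O(m^2\Gamma\beta_0)$, there is an absolute constant $C_1$, independent of $C_0$, such that

$$M(V+3J\delta)\le C_1BJm\sqrt{\Gamma\beta_0}\le C_1\beta_0/\sqrt{C_0}.$$

We fix $C_0\ge\max\{2,4C_1^2\}$. Then

$$\beta_0\ge1+M(V+3J\delta).\tag{4.9}$$

The following lemma justifies the correction step.

**Lemma 4.3** *Suppose that phase $j\in\{0,\dots,J-1\}$ starts with $D(\bar y)\le\Delta$ and $\|\bar y-\lambda^*\|\le(2j+1)\delta$. Then, whenever Step 1 begins,*

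$$D\le\tfrac{65}{64}\Delta\ \text{ on }\mathcal E,\qquad\|o-\lambda^*\|\le(2j+2)\delta.\tag{4.10}$$

*Every point $o+d$ lies within $(2j+3)\delta$ of $\lambda^*$. A point that ends the phase does too, and its $D$-value is at most $31\Delta/32$.*

*Proof* Initially (4.10) holds because $D$ is $V$-Lipschitz. Assume that it holds before a prediction.

We first check that Lemma 4.2 applies. Both $o$ and $o+u/K$ belong to $\mathcal E$. The matrix $(I+\nu E^{-1})^{-1}$ is symmetric with eigenvalues in $(0,1)$. Therefore

$$\|u-\tfrac\tau2(c-o)\|\le\tfrac\tau2\|c-o\|.\tag{4.11}$$

Also $\|c-\lambda^*\|\le2R$. For each $z$ in Lemma 4.2, it follows that

$$\|o+u-z\|\le\tfrac34\|o-\lambda^*\|+\tfrac12R\le2J\delta.$$

Thus (4.9) implies (4.3), and (4.4) holds for all $\eta\in[0,1/2]$.

For $\eta=\tau/2$, inequality (4.11) gives $\|o+u-z\|\le\frac\tau2\|o-\lambda^*\|+R/2$. Since $\|z-\lambda^*\|=(1-\frac\tau2)\|o-\lambda^*\|$, the last assertion of Lemma 4.2 yields

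$$\|o+d-\lambda^*\|\le\|o-\lambda^*\|+\delta\le(2j+3)\delta.$$

Convex combinations of such points satisfy the same bound.

Put $W=(\|u\|^2-\|d\|^2)/(2\beta)$. The choices $\eta=0$ and $\eta=1/2$ in (4.4) give

$$D(o+d)\le D(o)+W+\frac\Delta{64},\qquad D(o+d)\le\frac{D(o)}2+\ell(\lambda^*)+\frac\Delta{64}.\tag{4.12}$$

If the phase ends in Case I, we average the second inequality over the stored pairs. The resulting point has $D$-value at most

$$\big(\tfrac{65}{128}+\tfrac38+\tfrac1{64}\big)\Delta<\tfrac{31}{32}\Delta.$$

Now suppose that $\ell(c)\ge\Delta/4$. By (3.4), $u=\tau(c-o)-\nu E^{-1}u$. Together with (3.6), this gives

$$W\le-\frac{(d-u)^Tu}\beta=\frac\nu\beta(d-u)^TE^{-1}u-2\tau(\ell(c)-W).$$

Either $\|u\|_{E^{-1}}=K$ or $\tau=1/4$. In both cases $\frac\nu\beta\|u\|_{E^{-1}}^2+2\tau\ell(c)\ge\Delta/8$. Consequently,

$$(1-2\tau)W\le\frac\Delta8\Big(\frac{\|d\|_{E^{-1}}}K-1\Big),\qquad\tfrac12\le1-2\tau<1.\tag{4.13}$$

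In Case II we get $W\le-\Delta/16$, and (4.12) gives $D(o+d)\le31\Delta/32$.

In Case III, (4.12) and (4.13) give

$$D(o+d)-D(o)\le\frac{9\Delta}{32}\cdot\frac{\|d\|_{E^{-1}}}K.$$

The point $o+d'$ lies on the segment $[o,o+d]$. By convexity and $K\ge432m$, we have $D(o+d')\le66\Delta/64$. Consider the Minkowski combination

$$(1-2\rho)\mathcal E+\rho\,[o,o+d']+\rho\bar y.$$

On this set, $D\le[(1-2\rho)65+66\rho+64\rho]\Delta/64=65\Delta/64$. Its support function relative to $o^+$, in a direction $w$, is

$$(1-2\rho)\|w\|_E+\tfrac12\rho|w^Td'|\ge\|w\|_{E^+}.$$

It therefore contains the new ellipsoid. Finally,

$$o^+=(1-\tfrac32\rho)o+\tfrac12\rho(o+d')+\rho\bar y,$$

and the distance bounds for these three points give $\|o^+-\lambda^*\|\le(2j+2)\delta$. Hence (4.10) is preserved. □

To count the predictions, define

$$L:=\ln\Big(2+\frac{m\Gamma(1+B)(R+V)}\varepsilon\Big).\tag{4.14}$$

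**Lemma 4.4** *Under the hypotheses of Lemma 4.3, the phase ends after $O(mL)$ predictions.*

*Proof* By Lemma 4.3 and (4.11), both $\|u\|$ and $\|d\|$ are at most $5J\delta$. In Case III,

$$\frac{\det E^+}{\det E}\ge\Big(1-\frac1{2m}\Big)^{2m}\Big(1+\frac{\rho^2(24m)^2}4\Big)\ge\frac{10}4.$$

Since $(1-2\rho)^2+\rho^2/4\le1$, the largest eigenvalue of $E$ never exceeds $\max\{\Delta/(64V),5J\delta\}^2$. Thus Case III occurs $O(m\ln(2+J\delta V/\Delta))$ times.

Suppose Case I occurs without ending the phase. By the minimax theorem, there is $z_0\in\mathcal B$ at which all stored functions exceed $3\Delta/8$. Their slopes have norm at most $5J\delta$. Hence

$$\mathcal P\supset(1-\varsigma)z_0+\varsigma\mathcal B,\qquad\varsigma:=\min\Big\{1,\frac\Delta{80J\delta R}\Big\}.$$

In particular, $\mathcal P$ remains a convex body. By Lemma 2.2, Case I occurs $O(m\ln(2+J\delta R/\Delta))$ times.

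By (3.1), $\Delta>\varepsilon^2/(2+2B)$ in every phase, and $J=O(L)$. The definitions of $\delta$ and $\beta$ now show that both logarithms are $O(L)$. □

We can now state the main result, in the original coordinates.

**Theorem 4.1** *Assume A.1–A.3, and allow tolls of either sign. Let $B=M(R+V)$, and let $L$ be given by (4.14). The algorithm makes*

$$O\big(\Gamma^2m^3L^2(1+BmL)^2\big)$$

*experiments, and every equilibrium at its output satisfies $\|v-b\|_H\le\varepsilon$. The implied constant is absolute. If $t(v)=t(b)+H(v-b)$, the bound is $O(\Gamma^2m^3L^2)$.*

*Proof* By Lemma 2.1, the initial point satisfies $D(0)\le VR$. Lemmas 4.3 and 4.4 therefore apply to all $J$ phases by induction. The output satisfies $D(\bar y)\le\varepsilon^2/(2+2B)$, which also holds if $J=0$. For any equilibrium at $\bar y$, (2.1) and (4.2) give

$$\|r\|^2\le(1+B)\,r^Te\le2(1+B)D(\bar y)\le\varepsilon^2.$$

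There are $O(L)$ phases with $O(mL)$ predictions each. A prediction uses $N_1+N_2=O(m^2\Gamma\beta_0)$ experiments. The bound follows from (3.2). □

## 5 Unknown travel times and link capacity bounds

### 5.1 Unknown travel times

Theorem 4.1 requires $t(b)$ and $H$ in advance. For polynomial link costs, observed travel times can replace this knowledge.

**Corollary 5.1** *Assume A.1. Suppose $t$ is known only to lie in a given family $\mathcal T$ of mappings whose $j$th component is a polynomial in $v_j$ of degree at most $q$. Suppose that A.2 and the bounds in A.3 hold for every $\tilde t\in\mathcal T$, with common known $\Gamma,M,V,R$ and with $H=\nabla\tilde t(b)\succeq\mu I$, where $\mu>0$. Then at most $m(q+1)+1$ runs of the algorithm, each followed by one experiment at its output, produce an observed flow with $\|v-b\|\le\varepsilon/\sqrt\mu$.*

*Proof* Run the algorithm for any $\tilde t\in\mathcal T$ that agrees with all observations so far. Restart when an observation disagrees with $\tilde t$. At that moment some link shows a new flow value, and at most $q$ distinct values had been seen on that link. This happens at most $m(q+1)$ times. In a run with no disagreement, every observed equilibrium is also an equilibrium for $\tilde t$, so Theorem 4.1 applies. □

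Without a parametric form we obtain a weaker dependence on $\varepsilon$, but $t$ may be asymmetric. Let $t$ be $\mu$-strongly monotone and $L_t$-Lipschitz, and put $\kappa=L_t/\mu$. Let $g$ be the travel time vector observed at zero toll, and repeat the following steps.

1. Start from $\lambda=0$. Make experiments, updating $\lambda\leftarrow\lambda+\frac12(t(v)-g)$, until one of them has $r^T(t(v)-g)\le\mu\varepsilon^2/2$.
2. If that experiment has $\|r\|\le\varepsilon$, output its toll. Otherwise set $g\leftarrow g-[g-t(v)+2\kappa L_tr]/(20\kappa^2)$.

**Theorem 5.1** *Assume A.1 and A.2, and let $t$ be $\mu$-strongly monotone and $L_t$-Lipschitz. Let $\|\lambda^*\|\le R$, and let $\|r\|,\|e\|\le V$ for all possible flows. The above method, which needs only $b$, $\mu$, $L_t$ and $\varepsilon$, stops after*

$$O\Big(\kappa^2\Big(1+\frac{V(R+\Gamma V)}{\mu\varepsilon^2}\Big)\ln\Big(2+\frac V{\mu\varepsilon}\Big)\Big)$$

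*experiments.*

*Proof* Put $w=g-t(b)$, so that initially $\|w\|\le V$. When $g$ is corrected, we have $r^T(e-w)\le\mu\|r\|^2/2$. Hence $r^Tw\ge\mu\|r\|^2/2$ and $\|w\|>\mu\varepsilon/2$.

Let $s=w-e+2\kappa L_tr$ and $Q=\|w\|^2+L_t^2\|r\|^2$. Then

$$w^Ts\ge Q-L_t\|w\|\|r\|\ge Q/2,\qquad\|s\|^2\le10\kappa^2Q.$$

The correction replaces $w$ by $w-s/(20\kappa^2)$. It therefore multiplies $\|w\|^2$ by at most $1-1/(40\kappa^2)$. So there are $O(\kappa^2\ln(2+V/(\mu\varepsilon)))$ corrections.

Let $D_g=\sum_i\phi_i$, with $g$ in place of $t(b)$ in (2.2). The proof of (4.2) applies to $D_g$ with $t(v)-g$ in place of $e$. Thus each nonfinal experiment in step 1 decreases $D_g$ by more than $\mu\varepsilon^2/4$.

Let $x^*$ be the equilibrium in A.2. Inserting $x^*$ in the maxima defining $D_g$ gives a lower bound independent of the toll. It follows that

$$D_g(0)-\inf D_g\le D(0)+\sum_i\alpha_i\sup_{x_i\in\mathcal X_i}w^TA_i(x_i^*-x_i)\le VR+\Gamma V^2.$$

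Here each supremum is nonnegative, and their sum is at most $V\|w\|$. Hence step 1 uses at most $1+4V(R+\Gamma V)/(\mu\varepsilon^2)$ experiments. □

### 5.2 Link capacity bounds

In the examples of [16], $b$ is a vector of capacities, and only saturated links are charged. The problem is then to find $\lambda$ such that

$$\min\{\lambda,\ b-v(\lambda)\}=0,\tag{5.1}$$

where the minimum is componentwise. Take $t(v)=v$. If all $\alpha_i$ are equal, $b-v(\lambda)$ is the Lipschitz gradient of a convex function. For polynomially bounded data, the center of gravity method then solves (5.1) with $O(m\log(m/\varepsilon))$ experiments. Any fixed amount of heterogeneity rules out a polynomial bound.

**Theorem 5.2** *For each $\Gamma>1$ there are $C,c_1>0$ such that the following holds for all large even $m$. Consider the instances satisfying A.1 with*

$$p=2,\quad\alpha_1=1,\quad\alpha_2=\Gamma,\quad A_1=A_2=I,\quad t(v)=v,\quad\mathcal X_i\subset[0,m^C]^m,$$

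*for which (5.1) has a solution in $[0,m^C]^m$. The functions $\theta_i$ need not be separable over links. Suppose a randomized method finds, on each instance and with probability at least $1/2$, a toll with*

$$\|\min\{\lambda,b-v(\lambda)\}\|_\infty\le m^{-C}.$$

*Then it makes at least $2^{c_1m}$ experiments in the worst case, even if it observes $x_1$ and $x_2$ separately.*

*Proof* Let $m=2n$, and let $F$ be as in Lemma 2.3. Symbols introduced in this proof are local to it. We write $O_*(a)$ for a quantity bounded by $a$ times a polynomial in $n$ that depends only on $\Gamma$. Let $P$ be the projection onto $[0,1]^n$, and put $\bar G(u)=P(u)-F(P(u))$.

(I) *A smooth local approximation of $\bar G$.* We average over shifted grids, a device related to the sampling in [4]. Let $N=\lceil2(1+L_0)/\varepsilon_0\rceil$ and $\rho=1/(5N(n+1))$. For $s=0,\dots,n$, set

$$Z_s=\Big\{\frac1N\Big(k+\frac{s+1/2}{n+1}\Big)\ \Big|\ k=0,\dots,N-1\Big\}.$$

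Choose a smooth $\chi_s:\mathcal R\to[0,1]$ that vanishes within distance $\rho$ of $Z_s$ and equals $1$ at distance at least $2\rho$. Its first two derivatives can be taken to be $O_*(1)$. Put $w_s(u)=\prod_j\chi_s(u_j)$. Each coordinate is within $2\rho$ of at most one $Z_s$, so $w_s(u)=1$ for some $s$.

The hyperplanes $u_j\in Z_s$ divide $\mathcal R^n$ into cells. Let $\zeta_s(u)$ be the center of the intersection of $[0,1]^n$ with the cell containing $u$. Define

$$G(u)=\frac{\sum_sw_s(u)\,\bar G(\zeta_s(u))}{\sum_sw_s(u)}.$$

Since $w_s$ vanishes within $\rho$ of the cell boundaries, $G$ has the following properties.

- It is smooth, $\|G\|_\infty\le1$, and its first two derivatives are $O_*(1)$.
- It satisfies $\|G-\bar G\|_\infty\le(1+L_0)/N\le\varepsilon_0/2$.
- Its derivative in $u_j$ vanishes when $u_j\notin[0,1]$.
- On a given maximum-norm ball of radius $\rho/2$, it is determined by at most $n+1$ values of $F$.

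(II) *The instance.* Let $h(z)=\max_{|y|\le3}(yz-y^2/2)$, so that $h'$ truncates its argument to $[-3,3]$. Let $\omega$ be a convex function with $\nabla\omega=P$. For a small $\delta>0$, define

$$\psi_i(\xi,u)=\sum_{j=1}^nh\Big(\frac{\xi_j-u_j}\delta+(-1)^iG_j(u)\Big)+\Lambda\omega(u),\qquad\varphi_i(\xi,\eta)=\psi_i(\xi,\eta/\alpha_i).$$

Here $\Lambda=O_*(1)$ is a bound on $3\sum_j\|\nabla^2G_j\|$ that does not depend on $F$.

For $\|y\|_\infty\le3$, the functions $\pm y^TG+\Lambda\omega$ are convex. Indeed, $\nabla^2G_j$ is supported on the coordinates lying in $[0,1]$, and on those coordinates $\nabla^2\omega$ is the identity almost everywhere. Thus $\psi_i$ is a maximum of convex functions. Its gradient is $O_*(1/\delta)$ and has Lipschitz constant $O_*(1/\delta^2)$.

Choose a constant vector $a$, independent of $F$, whose entries are $O_*(1/\delta)$ and exceed $\|\nabla\varphi_i\|_\infty$. Using the convex conjugate, set

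$$\theta_i(x)=\varphi_i^*(a-x)-2\alpha_ia^Tx.$$

Its domain lies in $[0,2a]$. Take the capacities to be $2a_j$ on the first $n$ links and $4a_j+1$ on the others. With $q=v-2a$, condition (1.2) reads

$$x_i=a-\nabla\varphi_i(\lambda+\alpha_iq),\qquad q=-\sum_{i=1}^2\nabla\varphi_i(\lambda+\alpha_iq).\tag{5.2}$$

So $q$ is the unique minimizer of the strongly convex function

$$\tfrac12\|q\|^2+\sum_{i=1}^2\alpha_i^{-1}\varphi_i(\lambda+\alpha_iq).\tag{5.3}$$

It depends continuously on $\lambda$, and $q=O_*(1/\delta)$. Write $q=(q',u)$ and $\lambda=(\lambda',\lambda'')$.

For $\lambda''=0$, the VI for $\lambda'\mapsto-q'$ has a solution on any box $[0,T]^n$. If $T=O_*(1/\delta)$ is large enough, then $\lambda_j'=T$ forces $q_j'=-6/\delta<0$. No upper bound is therefore active at this solution, and it solves (5.1).

(III) *Approximate solutions give fixed points.* Suppose that the residual in (5.1) is at most $\delta^2$. The last $n$ links have slack at least $1$, so $\|\lambda''\|_\infty\le\delta^2$. Put

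$$u^i=u+\frac{\lambda''}{\alpha_i},\qquad z^i=\frac{\lambda'+\alpha_iq'-u^i}\delta+(-1)^iG(u^i),\qquad y^i=h'(z^i),$$

with $h'$ applied componentwise. The two blocks of (5.2) give

$$y^1+y^2=-\delta q',\qquad y^1+y^2/\Gamma=\delta u+O_*(\delta).$$

From the second relation and the definition of $z^i$,

$$y^2-y^1=\frac{\Gamma+1}{\Gamma-1}(y^1+y^2)-\frac{2\Gamma\delta}{\Gamma-1}u+O_*(\delta),\tag{5.4}$$

$$z^2-z^1=(\Gamma-1)q'/\delta+2G(u)+O_*(\delta).\tag{5.5}$$

Fix $j$. The residual bound gives $q_j'\le\delta^2$, and there are two cases.

Suppose first that $|q_j'|\le\delta^2$. Then $|y_j^1+y_j^2|\le\delta^3$, and $|z_j^2-z_j^1|<3$ for small $\delta$. Hence neither $z_j^i$ is truncated. Comparing (5.4) and (5.5) gives

$$G_j(u)=-\frac{\Gamma\delta}{\Gamma-1}u_j+O_*(\delta).$$

Thus $G_j(u)\le O_*(\delta)$ if $u_j\ge0$, and $G_j(u)\ge-O_*(\delta)$ if $u_j\le1$. Also $\bar G_j(u)\le0$ for $u_j\le0$, and $\bar G_j(u)\ge0$ for $u_j\ge1$. Together these give

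$$|\bar G_j(u)|\le\varepsilon_0/2+O_*(\delta).\tag{5.6}$$

Suppose next that $q_j'<-\delta^2$. Then $|\lambda_j'|\le\delta^2$ and $y_j^1+y_j^2>0$. Some $z_j^i$ is positive, which implies $u_j\le3\delta$ and $\bar G_j(u)\le3\delta$. By (5.4),

$$y_j^2-y_j^1\ge y_j^1+y_j^2-O_*(\delta).$$

If $z_j^2<z_j^1$, the left side is nonpositive. Both $y_j^i$ are then $O_*(\delta)$, so they equal $z_j^i$. In every case, $z_j^2-z_j^1\ge-O_*(\delta)$. Since $q_j'<0$, (5.5) gives $G_j(u)\ge-O_*(\delta)$, and (5.6) holds again.

Choose $\delta=n^{-C'}$ with $C'$ large enough. Then (5.6) shows that $P(u)$ is an $\varepsilon_0$-approximate fixed point of $F$. Choose $C$ so that $m^{-C}\le\delta^2$ and the size bounds in the theorem hold.

(IV) *Simulating an experiment.* The function (5.3) has a polynomially bounded condition number and minimizer. Gradient descent from $0$ therefore comes within $\rho/4$ of the minimizer in polynomially many steps. Each step uses at most $2(n+1)$ values of $F$.

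Another $2(n+1)$ values determine both terms $\varphi_i(\lambda+\alpha_iq)$ on the ball of radius $\rho/2$ about the last iterate. They determine the exact minimizer, and by (5.2) also $x_1$ and $x_2$. Thus one experiment can be simulated with polynomially many values of $F$. One further experiment at the output toll supplies $u$. The theorem follows from Lemma 2.3. □

## 6 Conclusions

We studied toll experiments in which each class of users has its own unknown value of time. Under A.1–A.3, a target flow can be induced with a number of experiments polynomial in $m$, $\Gamma$, the curvature parameter and the logarithmic factor $L$. The corresponding problem with capacity bounds needs exponentially many experiments for two classes with cross-elastic demands.

Our constants are large, and we do not claim that the exponents in Theorem 4.1 are optimal. The upper bounds allow subsidies, and they require the private mappings to come from convex functions. We leave open whether the polynomial bound persists with nonnegative trial tolls, or for the general monotone mappings of [16].
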